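# Geometric Mixtures – Tight Bounds for Gradient Descent with and without Weight Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric mixtures, such as the PAQ7 mixer, commonly learn their weights by Online Gradient Descent. For weights in a fixed compact set, Mattern bounded the redundancy on $n$ letters, relative to the best sequence of models with $s$ segments, by $O(s\sqrt n)$. We determine how far the choice of a nonnegative scalar step size can improve this bound when each weight is clipped to $[-r,r]$, where $1\le r\le\infty$. Fix $m\ge3$ models whose probabilities are bounded below by a sufficiently small constant, and let $s\ge2$. We show that the optimal worst-case redundancy is $\Theta(\min\{n,\sqrt{rsn},s^{2\kappa}n^{1-\kappa}\})$. Here $\kappa=2/5$ for fixed or non-increasing step sizes, $\kappa=3/7$ for arbitrary predetermined schedules, and $\kappa=1/2$ if the step size may depend on the data in any way. In particular, without clipping a single switch of the best model forces redundancy $\Omega(n^{3/5})$ for every fixed step size.

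## 1 Introduction

**Background.** A geometric mixture combines several predictions by taking a normalized product of their powers. The exponents, or *weights*, are usually adjusted after each letter by Online Gradient Descent (OGD). The PAQ7 mixer is the case of a binary alphabet and a fixed step size [8]. Since different parts of a file favor different models, a natural benchmark cuts the $n$ letters into at most $s$ segments and uses the best model in each. We call the excess code length over this benchmark the *redundancy*.

Mattern [9] proved that a fixed step size achieves redundancy $O(s\sqrt n)$ if the weights are projected onto a compact set. He considers the simplex and, in his discussion of PAQ7, the box $[-r,r]^m$. For the box, his Theorem 3.7 gives $O(r^2s\sqrt n)$. He notes that linear mixtures with a different update achieve $O(s\log n)$ [11], asks whether special properties of the mixtures yield stronger bounds, and suggests decreasing step sizes when $n$ is unknown. We study how much any choice of step sizes can gain, and what the true dependence on $r$ is.

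**Previous Work.** Herbster and Warmuth [5] used projections to turn static loss bounds into bounds against a switching competitor. The analysis of Zinkevich [13], with a tuned step size, gives $O(\sqrt{rsn})$ in our setting. Zhang, Lu and Zhou [12] showed that the order $\sqrt{sn}$ is optimal for general convex losses on a bounded domain.

Such general lower bounds do not settle our problem. If the model probabilities are bounded below, the code length is exp-concave on the simplex, so other algorithms achieve $O(s\log n)$ [4]. Accordingly, the lower bounds of Hazan, Koren and Levy [3] for logistic loss require a horizon at most exponential in the norm bound. Meunier and Hendrickx [10] determine the optimal step sizes of projected OGD, but for a static competitor, general convex or strongly convex losses, and unrestricted dimension.

The closest lower bounds we know are those of Jacobsen and Cutkosky [7]. They consider linear losses in one dimension and algorithms whose output is a monotone odd function of the gradient sum. They show that such algorithms track badly, and they obtain nearly optimal tracking by a different update that pulls the weights towards the origin. Their lower bounds cover neither the curved loss of a mixture nor general step size rules.

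**Our Contribution.** We determine the optimal worst-case redundancy of geometric mixing by OGD on $[-r,r]^m$, jointly in $n$, $s\ge2$ and $1\le r\le\infty$ (Theorem 4.4). We assume a fixed number $m\ge3$ of models and a fixed lower bound $\varepsilon\le1/(eN)$ on their probabilities, where $N$ is the alphabet size. Without clipping, and for $s\le\sqrt n$, three different orders appear:

- $s^{4/5}n^{3/5}$ for a fixed step size, and no non-increasing schedule does better;
- $s^{6/7}n^{4/7}$ for arbitrary schedules, attained by an *increasing* schedule;
- $s\sqrt n$ for arbitrary data-dependent nonnegative step sizes.

So without projection, Mattern's order $s\sqrt n$ is exactly the limit of step size selection, and for $s=o(\sqrt n)$ no schedule reaches it. For constant $r$, all these classes have the optimal order $\sqrt{sn}$. In particular, none achieves $O(s\log n)$.

Section 3 proves the lower bounds, Section 4 proves the matching upper bounds, and Section 5 lists what remains open.

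## 2 Preliminaries

**Notation.** Vectors are bold, $|\cdot|$ is the Euclidean norm, and $\mathcal S\subset\mathbb R^m$ is the probability simplex. We put $\mathcal W_r:=[-r,r]^m$ for $1\le r<\infty$ and $\mathcal W_\infty:=\mathbb R^m$. The Euclidean projection $\mathrm{proj}(\cdot;\mathcal W_r)$ clips each coordinate. Code lengths are in nats; passing to bits only rescales code lengths and step sizes.

**The Setting.** The alphabet is $\mathcal X=\{1,\dots,N\}$ with $N\ge2$. In each step, $m$ models supply distributions $\boldsymbol P=(p_1,\dots,p_m)$ on $\mathcal X$ with all probabilities at least $\varepsilon>0$. Their geometric mixture with weights $\boldsymbol w\in\mathbb R^m$ is
$$
\mathrm{GEO}(x;\boldsymbol w,\boldsymbol P):=\frac{\prod_i p_i(x)^{w_i}}{\sum_{x'\in\mathcal X}\prod_i p_i(x')^{w_i}}.
$$
An *input* consists of letters $x_1,\dots,x_n$ and predictions $\boldsymbol P_1,\dots,\boldsymbol P_n$. As in [9], both are arbitrary. We write $\ell_k(\boldsymbol w):=-\ln\mathrm{GEO}(x_k;\boldsymbol w,\boldsymbol P_k)$ and study the algorithm of [9] with variable step sizes.

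> **Algorithm 1.** Start from $\boldsymbol w_1\in\mathcal W_r$. For $k=1,\dots,n$:
> 1. Encode $x_k$ with $\ell_k(\boldsymbol w_k)$ nats.
> 2. Choose a step size $\alpha_k\ge0$.
> 3. Set $\boldsymbol w_{k+1}:=\mathrm{proj}(\boldsymbol w_k-\alpha_k\nabla\ell_k(\boldsymbol w_k);\mathcal W_r)$.

**Definition 2.1.** An *adaptive rule* chooses $\alpha_k$ as an arbitrary function of the input up to and including step $k$. A rule is a *schedule* if its step sizes do not depend on the input. A schedule is *non-increasing* if $\alpha_1\ge\dots\ge\alpha_n$, and *fixed* if all $\alpha_k$ are equal. Every rule may depend on $n,s,r,m,N,\varepsilon$ and $\boldsymbol w_1$.

**Definition 2.2.** A *segment* of a sequence is a maximal interval on which it is constant. The *redundancy* of Algorithm 1 on an input is
$$
R_s:=\sum_{k=1}^n\ell_k(\boldsymbol w_k)-\min\sum_{k=1}^n\ell_k(\boldsymbol u_k),
$$
where the minimum ranges over all sequences of vertices $\boldsymbol u_k$ of $\mathcal S$ (that is, single models) with at most $s$ segments.

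Throughout, $n\ge4$ and $2\le s\le n$. We abbreviate
$$
\Phi_\kappa:=\min\{n,\ \sqrt{rsn},\ s^{2\kappa}n^{1-\kappa}\}.
$$

## 3 Planar Inputs and Lower Bounds

In this section $m\ge3$, $\varepsilon\le1/(eN)$, and $\boldsymbol w_1\in\mathcal W_r$ is arbitrary. All constants are absolute. Rules are deterministic, so we may construct an input step by step while watching the weights.

**Planar Inputs.** All our constructions move only the first two weights. We denote their current values by $\boldsymbol v\in\mathbb R^2$.

**Definition 3.1.** Let $\boldsymbol y\in\mathbb R^2$ with $|\boldsymbol y|\le1$, and put $y_3=\dots=y_m=0$. To *feed* $\boldsymbol y$ means to present the letter $1$ and the predictions
$$
p_i(1)=\frac{e^{y_i}}{e^{y_i}+N-1},\qquad p_i(x)=\frac1{e^{y_i}+N-1}\quad(x\ne1).
$$
All these probabilities are at least $1/(eN)$. The *margin* of the step is $z:=\boldsymbol v^{\mathsf T}\boldsymbol y$. A step that feeds $\boldsymbol 0$ is *idle*.

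Let $f(z):=\ln(1+(N-1)e^{-z})$. In such a step the mixture uses $f(z)$ nats and model $i$ uses $f(y_i)$ nats. An idle step changes neither the weights nor any difference of code lengths. All steps that we leave unspecified are idle.

The function $\psi(z):=-f'(z)=(N-1)/(e^z+N-1)$ is decreasing, and $(\ln\psi)'=\psi-1\ge-1$. Hence
$$
0<\psi\le1,\qquad\psi(0)\ge\tfrac12,\qquad\psi(1)\ge\tfrac14,\qquad\psi(z)\ge(1-2z)\psi(-z)\ \text{ for }z\ge0.\tag{1}
$$
The algorithm replaces $\boldsymbol v$ by $\boldsymbol v+h\boldsymbol y$, where $h=\alpha_k\psi(z)$, and then projects. We call the step *clipped* if the projection changes this vector. After a clipped step $|\boldsymbol v|\ge r$. A unit vector $\boldsymbol y$ of margin $z$ exists whenever $|\boldsymbol v|\ge|z|$, and it satisfies
$$
|\boldsymbol v+h\boldsymbol y|^2=|\boldsymbol v|^2+2hz+h^2.\tag{2}
$$

**Observation 3.2.** We measure code lengths against model 3, which always predicts the uniform distribution.

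1. On a set of steps whose margins sum to $Z$, the algorithm uses at least $-\psi(0)Z$ nats more than model 3, since $f$ is convex. This excess is at least $|Z|/2$ if $Z\le0$, and at least $-Z$ if $Z\ge0$.
2. In a step with $y_i\ge0$, model $i$ saves at least $y_i/4$ nats over model 3, by (1).

Let $T:=\lfloor n/4\rfloor\ge n/8$, and let $Q_1,\dots,Q_4$ be the first four blocks of $T$ steps. Most constructions begin with the following *opening*: during $Q_1$, feed $(1,0)^{\mathsf T}$ as long as $|\boldsymbol v|<1/2$. In each such step the algorithm loses at least $f(1/2)-f(1)\ge1/8$ against model 1. If this happens $T$ times, we stop with $R_s\ge T/8$. Otherwise $Q_1$ ends with $|\boldsymbol v|\ge1/2$. The competitor then uses model 1 on $Q_1$, which takes one segment and contributes a nonnegative amount to the redundancy.

**Winding and Unwinding.** We will feed vectors that are almost orthogonal to $\boldsymbol v$. Exactly orthogonal gradients are a classical adversarial strategy [1]. We tilt them to a small positive margin, so that $\boldsymbol v$ spirals outwards. If $\boldsymbol v$ turns slowly, a competitor with few segments can follow the fed vectors and compress well. If $\boldsymbol v$ turns quickly, it becomes long, and a long vector can be kept at a negative margin for many steps.

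We need the Dunkl–Williams inequality [2], whose short proof is in the appendix.

**Lemma 3.3.** *Nonzero vectors $\boldsymbol v,\boldsymbol v'$ satisfy*
$$
\left|\frac{\boldsymbol v}{|\boldsymbol v|}-\frac{\boldsymbol v'}{|\boldsymbol v'|}\right|\le\frac{2|\boldsymbol v-\boldsymbol v'|}{|\boldsymbol v|+|\boldsymbol v'|}.
$$

**Lemma 3.4 (Unwinding).** *Let $z>0$ and suppose $\min\{r,|\boldsymbol v|\}\ge z\sqrt\tau$. Against any rule, we can give the next $\tau$ steps the margin $-z$.*

*Proof.* We have $-2hz+h^2\ge-z^2$ for all $h$. By (2), feeding a unit vector of margin $-z$ lowers $\min\{r^2,|\boldsymbol v|^2\}$ by at most $z^2$, whether or not the step is clipped. Thus $|\boldsymbol v|\ge z$ before each of the $\tau$ steps. ∎

**Lemma 3.5 (Winding).** *Suppose $|\boldsymbol v|\ge1/2$. Let $0<z\le1/16$ and let $I$ be a set of $\tau\ge1$ future steps. Against any rule, we can feed unit vectors of margin $z$ in $I$ so that the following holds, where $H:=\psi(z)\sum_{k\in I}\alpha_k$.*

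1. *If some step of $I$ is clipped, then $|\boldsymbol v|\ge r$ after $I$. Otherwise $|\boldsymbol v|^2\ge\frac14+2zH$ after $I$.*
2. *If no step of $I$ is clipped and $s\ge4$, then some sequence of models with at most $s-1$ segments saves at least*
$$
\frac{\tau}{1200}\min\left\{1,\ s\sqrt{z/H}\right\}
$$
*nats over model 3. It uses model 3 before and after $I$. (For $H=0$ the minimum is $1$.)*

*Proof.* By (2), an unclipped step raises $|\boldsymbol v|^2$ by at least $2hz$. A clipped step leaves $|\boldsymbol v|\ge r\ge1$. Hence $|\boldsymbol v|\ge1/2$ throughout, the margin $z$ is always available, and Item 1 holds.

For Item 2 we specify the fed vectors. Let $\boldsymbol a:=\boldsymbol v/|\boldsymbol v|$ be the current direction. We divide $I$ into consecutive *runs*. At the start of a run, choose $i\in\{1,2\}$ with $|a_i|\le1/\sqrt2$. The run ends with the first step after which $|a_i|>\sqrt3/2$, or when $I$ is exhausted. Before each step of the run there is a unit vector $\boldsymbol b\perp\boldsymbol a$ with $b_i=\sqrt{1-a_i^2}\ge1/2$. We feed
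$$
\boldsymbol y=\xi\boldsymbol a+\sqrt{1-\xi^2}\,\boldsymbol b,\qquad\xi:=z/|\boldsymbol v|\le1/8.
$$
This vector has margin $z$, and $y_i\ge\frac12\sqrt{63/64}-\frac18>\frac13$. So model $i$ saves at least $1/12$ in each step of the run.

Next we count the runs, assuming that no step is clipped. Let $H_j$ be the sum of $h$ over the first $j$ steps of $I$. After these steps $|\boldsymbol v|\ge\sqrt{2zH_j}$. The $j$-th step moves $\boldsymbol v$ by $H_j-H_{j-1}$, so by Lemma 3.3 it moves $\boldsymbol a$ by at most
$$
\sqrt{2/z}\,\left(\sqrt{H_j}-\sqrt{H_{j-1}}\right).
$$
In total $\boldsymbol a$ moves by at most $\sqrt{2H/z}$. Every run but the last moves it by more than $\sqrt3/2-1/\sqrt2>1/7$. The number $K$ of runs therefore satisfies
$$
K\le1+10\sqrt{H/z}\le\max\{2,\ 20\sqrt{H/z}\}.
$$

The competitor selects the $\lfloor s/2\rfloor-1\ge s/5$ runs with the most steps, or all runs if there are fewer. It uses the corresponding model during each selected run and model 3 elsewhere. This takes at most $s-1$ segments. The selected runs contain at least a fraction
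$$
\min\left\{1,\frac{s}{5K}\right\}\ge\frac1{100}\min\left\{1,\ s\sqrt{z/H}\right\}
$$
of the steps of $I$, and each of these saves $1/12$. ∎

**Adaptive Rules.** The two lemmas already limit every rule.

**Proposition 3.6.** *For every adaptive rule there is an input with $R_s=\Omega(\Phi_{1/2})$.*

*Proof.* We first show that $R_s\ge c_0s\sqrt n$ for an absolute constant $c_0>0$, provided $s\le\min\{2r,\sqrt n\}$. Play the opening. Since $T/8\ge s\sqrt n/64$, we may assume that it ends with $|\boldsymbol v|\ge1/2$.

If $s\le3$, Lemma 3.4 gives all of $Q_2$ the margin $-1/(2\sqrt T)$. By Observation 3.2, $R_s\ge\sqrt T/4$, which suffices.

If $s\ge4$, wind on $Q_2$ with $z:=s/(2400\sqrt n)$. Note that $2z\sqrt T\le r$. There are two cases.

- Some step is clipped, or $H\ge2zT$. Then $\min\{r,|\boldsymbol v|\}\ge2z\sqrt T$ after $Q_2$, so we can give all of $Q_3$ the margin $-2z$. The margins after $Q_1$ sum to $-zT$, and $R_s\ge zT/2$.
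- No step is clipped and $H<2zT$. Then the competitor saves at least $\frac T{1200}\min\{1,s/\sqrt{2T}\}\ge2zT$ over model 3, and the algorithm saves at most $zT$. Hence $R_s\ge zT$.

In both cases $R_s=\Omega(s\sqrt n)$.

For general $s$ put
$$
t:=\lfloor\min\{2r,s,\sqrt n\}\rfloor\ge2,\qquad q:=\lfloor\min\{s/t,\ n/t^2\}\rfloor\ge1.
$$
Take $q$ consecutive blocks of length $\lfloor n/q\rfloor\ge t^2$. Given the past, the algorithm acts in each block by some adaptive rule from some initial weight vector. So the first part applies to each block, with $t$ in place of $s$. The concatenated competitor has at most $qt\le s$ segments, and
$$
R_s\ge qc_0t\sqrt{n/(2q)}=c_0\sqrt{nqt^2/2}.
$$
Finally, $qt^2\ge\frac12\min\{st,n\}\ge\frac14\min\{rs,s^2,n\}$. ∎

**Schedules.** Against a schedule we can afford to wind much further. The algorithm saves code length while we wind. If we later unwind at steps whose step sizes are not much larger, it gives back almost all of that saving.

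**Lemma 3.7 (Round trip).** *Fix a schedule. Let $I,J\subseteq\{T+1,\dots,n\}$ have $\tau\ge1$ elements each, with $\max I<\min J$. Suppose that $\alpha>0$, $0\le\lambda\le1$ and $0<z\le1/16$ satisfy*
$$
\max_{k\in I\cup J}\alpha_k\le\alpha,\qquad\min_{k\in I}\alpha_k\ge(1-\lambda)\max_{k\in J}\alpha_k,\qquad\alpha\tau(2z+\alpha)\le r^2/2.\tag{3}
$$
*Then there is an input with $R_s\ge\min\{T/8,\ r\sqrt T/4,\ F\}$, where*
$$
F:=\frac1{1200}\min\left\{\tau,\ s\sqrt{z\tau/\alpha}\right\}-z\tau(\lambda+2z).
$$

*Proof.* If $s\ge4$, play the opening; we may assume that it ends with $|\boldsymbol v|\ge1/2$. If $s\le3$, leave $Q_1$ idle. If now $|\boldsymbol v|>r/2$, then Lemma 3.4 gives $Q_2$ the margin $-r/(2\sqrt T)$, and $R_s\ge r\sqrt T/4$. So assume $|\boldsymbol v|\le r/2$.

*Case $s\ge4$.* Wind on $I$ with margin $z$. By (2) and (3), $|\boldsymbol v|^2$ stays at most $3r^2/4$ and no step is clipped. Since $H\le\alpha\tau$, the competitor of Lemma 3.5 saves at least the first term of $F$.

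In $J$ we feed unit vectors of margin $-z'$, where $z':=(1-\lambda)(1-2z)z$. To see that this is possible, note that by (1) and (2) step $k\in J$ lowers $\min\{r^2,|\boldsymbol v|^2\}$ by at most
$$
2\alpha_k\psi(-z')z'\le2z\psi(z)(1-\lambda)\alpha_k.
$$
By (3) these amounts sum to at most $2zH$. The minimum starts at $\frac14+2zH$ or more, so $|\boldsymbol v|\ge1/2>z'$ throughout $J$. The margins in $I\cup J$ sum to $\tau(z-z')\le z\tau(\lambda+2z)$. Observation 3.2 gives $R_s\ge F$.

*Case $s\le3$.* Here we use a scaled-down version of the two-phase sequence of [7]. Choose $\boldsymbol b=\pm(1,-1)^{\mathsf T}/\sqrt2$ so that $\omega:=\boldsymbol b^{\mathsf T}\boldsymbol v$ is initially nonpositive. Put $\delta:=\min\{1,\sqrt{z/(\alpha\tau)}\}$. Feed $\delta\boldsymbol b$ in $I$ and $-\delta\boldsymbol b$ in $J$.

The vector $\boldsymbol v$ moves first in direction $\boldsymbol b$ and then in direction $-\boldsymbol b$. Each of the two movements has length at most $\alpha\tau\delta\le\sqrt{z\alpha\tau}\le r/2$. So no step is clipped, and $\delta\omega\le\alpha\tau\delta^2\le z$ throughout. Hence the margins $\delta\omega$ in $I$ are at most $z$, and the margins $-\delta\omega$ in $J$ are at least $-z$. Put
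$$
\eta:=\delta\psi(-z)\max_{k\in J}\alpha_k\le\alpha\delta,\qquad\eta':=(1-\lambda)(1-2z)\eta.
$$
By (1) and (3), each step of $I$ raises $\omega$ by at least $\eta'$, and each step of $J$ lowers it by at most $\eta$.

Let $\omega^*$ be the value of $\omega$ between $I$ and $J$. The $j$-th last step of $I$ uses $\omega\le\omega^*-j\eta'$, and the $j$-th step of $J$ uses $\omega\ge\omega^*-j\eta$. Pairing these steps shows that the margins sum to at most
$$
\delta\tau^2(\eta-\eta')\le\alpha\delta^2\tau^2(\lambda+2z)\le z\tau(\lambda+2z).
$$
The competitor uses the model $i$ with $b_i>0$ up to the end of $I$, and model 3 afterwards. It saves at least $\tau\delta/(4\sqrt2)\ge\frac16\min\{\tau,\sqrt{z\tau/\alpha}\}$. As $s\le3$, we again obtain $R_s\ge F$. ∎

To apply the lemma to an irregular schedule, we pick out steps with nearly equal step sizes and leave the others idle.

**Theorem 3.8.** *Let $m\ge3$, $\varepsilon\le1/(eN)$ and $\boldsymbol w_1\in\mathcal W_r$.*

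1. *For every non-increasing schedule there is an input with $R_s=\Omega(\Phi_{2/5})$.*
2. *For every schedule there is an input with $R_s=\Omega(\Phi_{3/7})$.*

*Proof.* Let $A:=\Phi_{2/5}$ for Item 1 and $A:=\Phi_{3/7}$ for Item 2. If $A\le s\sqrt n$ or $A<64$, then $A=O(\Phi_{1/2})$ and Proposition 3.6 applies. Otherwise put
$$
\bar\alpha:=A/n\le1,\qquad\sigma:=A^2/(s^2n)>1.
$$
Then $\bar\alpha^2n=s^2\sigma$, and the definition of $A$ gives
$$
s\sigma\le r,\qquad\bar\alpha\sigma^2\le1\ \text{ (Item 1)},\qquad\bar\alpha\sigma^3\le1\ \text{ (Item 2)}.\tag{4}
$$
In particular $r\ge s$, so $T/8$ and $r\sqrt T/4$ are both $\Omega(A)$.

*Large step sizes.* Suppose that $I:=\{k\in Q_2:\alpha_k\ge\bar\alpha\}$ has $\tau\ge T/2$ elements. Play the opening; we may assume that it ends with $|\boldsymbol v|\ge1/2$. Wind on $I$ with $z:=\bar\alpha/16$. Then $H\ge\tau\bar\alpha/4\ge2z\tau$, and $2z\sqrt\tau\le\bar\alpha\sqrt n=s\sqrt\sigma\le r$. By Lemma 3.5, Item 1, and Lemma 3.4, we can give $\tau$ steps of $Q_3$ the margin $-2z$. Hence $R_s\ge z\tau/2\ge A/512$.

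*Small step sizes.* Otherwise more than $T/2$ steps of $Q_2$ have $\alpha_k<\bar\alpha$. We find $I,J,\alpha,\lambda$ that satisfy the first two conditions of (3) as well as
$$
\alpha\le\bar\alpha,\qquad\lambda\alpha\le\bar\alpha/\sigma,\qquad A\sigma^2/100\le\tau\le n/4.\tag{5}
$$
For Item 1 take $I=Q_3$, $J=Q_4$, $\alpha=\bar\alpha$ and $\lambda=0$. By (4), $\tau=T\ge n/8\ge A\sigma^2/8$.

For Item 2 divide $[0,\bar\alpha]$ into $\lceil\sigma\rceil\le2\sigma$ intervals of equal length $\Delta\le\bar\alpha/\sigma$. One of them, say $[\alpha-\Delta,\alpha]$, contains the step sizes of at least
$$
\frac{T}{4\sigma}\ge\frac n{32\sigma}\ge\frac{A\sigma^2}{32}\ge2
$$
steps of $Q_2$, where we used (4). Discard one of these steps if their number is odd. Let $I$ be the earlier half and $J$ the later half, and put $\lambda:=\Delta/\alpha$. Then $\tau\ge A\sigma^2/96$, as required.

In both cases let $c:=1/4800$ and $z:=c^2\alpha n\sigma/\tau$. By (5),
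$$
z\tau\le c^2A\sigma\qquad\text{and}\qquad z\le100c^2/\sigma\le1/16.
$$
The last condition of (3) holds because
$$
\alpha\tau(2z+\alpha)\le2c^2\bar\alpha^2n\sigma+\bar\alpha^2n/4=2c^2s^2\sigma^2+s^2\sigma/4\le r^2/2.
$$
Moreover,
$$
s\sqrt{z\tau/\alpha}=cA\le\tau,\qquad z\tau\lambda=c^2\lambda\alpha n\sigma\le c^2A,\qquad2z^2\tau\le200c^4A\le c^2A.
$$
Lemma 3.7 therefore applies with $F\ge cA/1200-2c^2A=2c^2A$. ∎

## 4 Matching Upper Bounds

**A Refined Progress Invariant.** The upper bounds hold for all $m\ge2$ and $0<\varepsilon\le1/N$, and against a stronger competitor. Let $\boldsymbol w_1\in\mathcal S$, and let $\boldsymbol u_1,\dots,\boldsymbol u_n$ be any sequence in $\mathcal S$ with at most $s$ segments. We bound
$$
R:=\sum_{k=1}^n\big(\ell_k(\boldsymbol w_k)-\ell_k(\boldsymbol u_k)\big).
$$
Put $G:=\sqrt m\ln(1/\varepsilon)$ and $\gamma_k:=\nabla\ell_k(\boldsymbol w_k)^{\mathsf T}(\boldsymbol u_k-\boldsymbol w_k)$. Let $D_k$ be the Kullback–Leibler divergence $\mathrm{KL}\big(\mathrm{GEO}(\cdot;\boldsymbol w_k,\boldsymbol P_k)\,\|\,\mathrm{GEO}(\cdot;\boldsymbol u_k,\boldsymbol P_k)\big)$. The appendix proves the following facts about geometric mixtures.

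**Lemma 4.1.** *We have $|\nabla\ell_k|\le G$ on $\mathbb R^m$ and $\ell_k\le\ln(1/\varepsilon)$ on $\mathcal S$. Furthermore,*
$$
\ell_k(\boldsymbol w_k)-\ell_k(\boldsymbol u_k)=-\gamma_k-D_k\qquad\text{and}\qquad\gamma_k\le\sqrt{2D_k/\varepsilon}.
$$

We follow the telescoping argument of [9, 13], but retain two negative terms. Set $\boldsymbol u_{n+1}:=\boldsymbol u_n$ and $d_k:=|\boldsymbol w_k-\boldsymbol u_k|$. Let $\chi_k$ be $1$ if $\boldsymbol u_{k+1}\ne\boldsymbol u_k$, and $0$ otherwise.

**Lemma 4.2.** *For positive step sizes $\alpha_1,\dots,\alpha_n$ and any $\alpha_{n+1}>0$,*
$$
d_{k+1}^2-d_k^2\le2\alpha_k\gamma_k+\alpha_k^2G^2+3d_{k+1}\chi_k\tag{6}
$$
*and*
$$
R\le\frac1{\alpha_1}+\frac{G^2}2\sum_{k=1}^n\alpha_k+\sum_{k=1}^n\frac{3d_{k+1}\chi_k}{2\alpha_k}-D-E,\tag{7}
$$
*where $D:=\sum_{k=1}^nD_k$ and $E:=\frac12\sum_{k=1}^nd_{k+1}^2(\alpha_k^{-1}-\alpha_{k+1}^{-1})$.*

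*Proof.* Let $d':=|\boldsymbol w_{k+1}-\boldsymbol u_k|$. Projection does not increase the distance to $\boldsymbol u_k\in\mathcal W_r$, so $d'^2\le d_k^2+2\alpha_k\gamma_k+\alpha_k^2G^2$. The simplex has diameter $\sqrt2$, so $d_{k+1}-d'\le\sqrt2\chi_k$. Hence $d_{k+1}^2-d'^2\le2\sqrt2\,d_{k+1}\chi_k$, which proves (6). For (7), divide (6) by $2\alpha_k$ and sum over $k$, using $d_1^2\le2$ and $R=-\sum_k\gamma_k-D$. ∎

A switch is expensive when the weights are far from the simplex. The next proof shows that moving there quickly makes $D$ large. With increasing step sizes, moving there slowly makes $E$ large.

**Proposition 4.3.** *Let $\boldsymbol w_1\in\mathcal S$, $\alpha>0$ and $U:=\alpha G^2n/2+74s^2/\alpha+9sG\sqrt n$.*

1. *If $\alpha_k=\alpha$ and $r<\infty$, then $R\le\alpha G^2n/2+3\sqrt m\,rs/\alpha$.*
2. *If $\alpha_k=\alpha$, then $R\le U+22\,\varepsilon^{-1/3}s^{4/3}n^{1/3}\alpha^{-2/3}$.*
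3. *If $\alpha_k=\alpha n/(2n+1-k)$, then $R\le U+18\,\varepsilon^{-1/4}s^{3/2}n^{1/4}\alpha^{-3/4}$.*
4. *If $\alpha_k=\rho_k/(2G\sqrt n)$ with $\rho_k:=\max\{2,|\boldsymbol w_1|,\dots,|\boldsymbol w_k|\}$, then $R\le9Gs\sqrt n$.*

Item 1 is the standard bound [5, 13]. The rule in Item 4 is a variant of the distance-over-gradients rule, which Ivgi, Hinder and Carmon [6] introduced for stochastic optimization.

*Proof.* In each item we define $\alpha_{n+1}$ by the same formula. The step sizes never decrease, so $E\ge0$. Item 1 follows from (7) and $d_k\le2r\sqrt m$.

For Items 2 and 3 let $M:=\max_{k\le n+1}d_k$. Since $\alpha/2\le\alpha_k\le\alpha$, inequality (7) gives
$$
R\le2/\alpha+\alpha G^2n/2+(3sM/\alpha-D-E).\tag{8}
$$
If $M\le24s+3\alpha G\sqrt n$, then $R\le U$. Otherwise choose $t$ with $d_t=M$, and let $t_0<t$ be the last index with $d_{t_0}^2\le M^2/2$. Such an index exists because $d_1^2\le2$. Put $\tau:=t-t_0\le n$ and sum (6) over $t_0\le k<t$. Lemma 4.1 and the Cauchy–Schwarz inequality give
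$$
\frac{M^2}2\le2\alpha\sqrt{\frac{2\tau D}\varepsilon}+\alpha^2G^2n+3sM\le2\alpha\sqrt{\frac{2\tau D}\varepsilon}+\frac{M^2}9+\frac{M^2}8.
$$
Therefore $D\ge\varepsilon M^4/(128\alpha^2\tau)$.

In Item 3 we also have $\alpha_k^{-1}-\alpha_{k+1}^{-1}=1/(\alpha n)$, so the choice of $t_0$ gives $E\ge\tau M^2/(4\alpha n)$. Altogether,
$$
D+E\ge\frac{\varepsilon M^4}{128\alpha^2n}\quad\text{(Item 2)},\qquad D+E\ge2\sqrt{DE}\ge M^3\sqrt{\frac{\varepsilon}{128\alpha^3n}}\quad\text{(Item 3)}.
$$
For $C_1,C_2>0$ and $j>1$ we have $C_1M-C_2M^j\le C_1(C_1/C_2)^{1/(j-1)}$. Applying this to the bracket in (8), with $C_1=3s/\alpha$ and $j=4$ or $j=3$, proves the two items.

For Item 4 write $\alpha_k=\theta\rho_k$ with $\theta:=1/(2G\sqrt n)$. Clipping does not increase the norm, so $\rho_{k+1}\le(1+\theta G)\rho_k\le2\rho_k$. Thus $d_{k+1}\le\rho_{k+1}+1\le3\rho_k$.

If $\rho_{k+1}>\rho_k$, then $|\boldsymbol w_{k+1}|=\rho_{k+1}$ and $d_{k+1}\ge\rho_{k+1}-1\ge\rho_{k+1}/2$. Hence
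$$
E\ge\sum_{k=1}^n\frac{\rho_{k+1}^2}{8\theta}\cdot\frac{\rho_{k+1}-\rho_k}{\rho_k\rho_{k+1}}\ge\frac{\rho_{n+1}-2}{8\theta}.
$$
On the other hand, $\frac{G^2}2\sum_k\alpha_k\le\rho_{n+1}/(8\theta)$. So (7) yields
$$
R\le\frac1\theta\left(\frac12+\frac14+\frac92(s-1)\right)\le9Gs\sqrt n.\qquad∎
$$

**The Optimal Redundancy.** We now combine the bounds.

**Theorem 4.4.** *Let $m\ge3$, $N\ge2$, $0<\varepsilon\le1/(eN)$, $n\ge4$, $2\le s\le n$, $1\le r\le\infty$ and $\boldsymbol w_1\in\mathcal S$. For each class of rules in Table 1, Algorithm 1 satisfies*
$$
c_1\,\Phi_\kappa\ \le\ \inf_{\text{rules}}\ \sup_{\text{inputs}}R_s\ \le\ c_2\,\Phi_\kappa.
$$
*The constant $c_1>0$ is absolute, and $c_2$ depends only on $m$ and $\varepsilon$.*

**Table 1.** Optimal worst-case redundancy of Algorithm 1.

| Class of rules | $\kappa$ | $\Phi_\kappa$ | Order for $r=\infty$, $s=2$ |
|---|---|---|---|
| fixed | $2/5$ | $\min\{n,\ \sqrt{rsn},\ s^{4/5}n^{3/5}\}$ | $n^{3/5}$ |
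| non-increasing | $2/5$ | $\min\{n,\ \sqrt{rsn},\ s^{4/5}n^{3/5}\}$ | $n^{3/5}$ |
| all schedules | $3/7$ | $\min\{n,\ \sqrt{rsn},\ s^{6/7}n^{4/7}\}$ | $n^{4/7}$ |
| adaptive | $1/2$ | $\min\{n,\ \sqrt{rsn},\ s\sqrt n\}$ | $n^{1/2}$ |

*Proof.* The lower bounds are Theorem 3.8 and Proposition 3.6. For the upper bounds it suffices to attain whichever term of $\Phi_\kappa$ is smallest.

The fixed step size $0$ gives $R\le n\ln(1/\varepsilon)$. For finite $r$, the fixed step size $\sqrt{rs/n}$ gives $O(\sqrt{rsn})$ by Proposition 4.3, Item 1. These two rules belong to every class. Item 4 attains the third term for adaptive rules.

For the other classes the third term equals $n\mu^\kappa$ with $\mu:=s^2/n$, so it matters only if $\mu\le1$. Take $\alpha:=\mu^\kappa$. Since $\kappa\le1/2$,
$$
U=O\big(n\mu^\kappa+n\mu^{1-\kappa}+n\mu^{1/2}\big)=O(n\mu^\kappa).
$$
The remaining term in Item 2 is $O(n\mu^{2(1-\kappa)/3})$, which is $O(n\mu^\kappa)$ for $\kappa=2/5$. The remaining term in Item 3 is $O(n\mu^{3(1-\kappa)/4})$, which is $O(n\mu^\kappa)$ for $\kappa=3/7$. ∎

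*Remark 4.5.* For $r\le s$ all rows of Table 1 equal $\min\{n,\sqrt{rsn}\}$, so a tuned fixed step size is within a constant factor of the best adaptive rule. For $r=\infty$, redundancy $o(n)$ is attainable exactly when $s=o(\sqrt n)$, in every class. This is the condition that Mattern obtains as sufficient on compact domains. On a fixed box it can be relaxed to $s=o(n)$, and without clipping it is necessary.

**Example 4.6.** Table 1 of [9], row 4, uses a fixed step size $\alpha=\beta/\sqrt n$, where $\beta>0$ depends only on $m$ and $\varepsilon$. Run this step size with $r=\infty$, under the assumptions of Theorem 4.4. Against a single model, (7) gives redundancy $O(\sqrt n)$. Against one switch, the worst-case redundancy is $\Theta(n^{2/3})$.

The upper bound is Proposition 4.3, Item 2. For the lower bound, apply Lemma 3.7 with $s=2$, $I=Q_3$, $J=Q_4$, $\lambda=0$ and $z=cn^{-1/6}$. For large $n$,
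$$
F\ge\left(\frac1{600}\sqrt{\frac{c}{8\beta}}-\frac{c^2}2\right)n^{2/3},
$$
and the bracket is positive for a small constant $c>0$. In this input, two almost uniform models differ slightly and exchange their predictions once.

## 5 Conclusion

For a fixed number $m\ge3$ of models and a fixed, sufficiently small probability floor, we determined how well OGD can track a switching model with a geometric mixture on $[-r,r]^m$. When $r\le s$, a fixed step size has the optimal order. Without clipping, fixed step sizes, schedules and adaptive rules have the distinct exponents $3/5$, $4/7$ and $1/2$ in $n$. Any improvement in the worst-case order requires a change to the algorithm beyond its nonnegative scalar step size.

We have not determined the dependence on $m$ and $\varepsilon$. Our lower bounds do not cover $m=2$, projection onto the simplex, or separate step sizes for individual weights. They also use real-valued predictions, as the setting of [9] permits. It would be interesting to know the optimal redundancy when the predictions are restricted to a fixed finite grid.

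## A Proof of Lemma 3.3 and Lemma 4.1

*Proof of Lemma 3.3.* Let $a:=|\boldsymbol v|$ and $b:=|\boldsymbol v'|$, and let $d\le2$ be the distance between the two normalized vectors. Then
$$
|\boldsymbol v-\boldsymbol v'|^2=(a-b)^2+abd^2\ge\left(\frac{(a-b)^2}4+ab\right)d^2=\frac{(a+b)^2}4d^2.\qquad∎
$$

*Proof of Lemma 4.1.* We omit the index $k$, except in $D_k$. Let $\boldsymbol l(x'):=(-\ln p_i(x'))_{i\le m}$, a vector in $[0,\ln(1/\varepsilon)]^m$, and let $Z(\boldsymbol w):=\sum_{x'}e^{-\boldsymbol w^{\mathsf T}\boldsymbol l(x')}$. Write $p$ and $q$ for the mixtures with weights $\boldsymbol w\in\mathbb R^m$ and $\boldsymbol u\in\mathcal S$. Then
$$
\ell(\boldsymbol w)=\boldsymbol w^{\mathsf T}\boldsymbol l(x)+\ln Z(\boldsymbol w),\qquad\nabla\ell(\boldsymbol w)=\boldsymbol l(x)-\sum_{x'}p(x')\boldsymbol l(x').
$$
Each coordinate of the gradient has absolute value at most $\ln(1/\varepsilon)$, so $|\nabla\ell|\le G$. The weighted inequality of arithmetic and geometric means gives $Z(\boldsymbol u)\le1$. Hence $\ell(\boldsymbol u)\le\ln(1/\varepsilon)$, that is, $q(x)\ge\varepsilon$.

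Next,
$$
D_k=(\boldsymbol u-\boldsymbol w)^{\mathsf T}\sum_{x'}p(x')\boldsymbol l(x')+\ln Z(\boldsymbol u)-\ln Z(\boldsymbol w)=\ell(\boldsymbol u)-\ell(\boldsymbol w)-\gamma,
$$
which is the claimed identity. In particular $\gamma\le\zeta:=\ln(p(x)/q(x))$. If $\zeta\le0$, the bound on $\gamma$ is immediate. Otherwise let $\varphi(t):=t\ln t-t+1\ge0$. Then
$$
D_k=\sum_{x'}q(x')\,\varphi\!\left(\frac{p(x')}{q(x')}\right)\ge\varepsilon\,\varphi(e^\zeta)=\varepsilon\int_0^\zeta te^t\,dt\ge\frac{\varepsilon\zeta^2}2,
$$
so $\gamma\le\zeta\le\sqrt{2D_k/\varepsilon}$. ∎
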